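\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dTV}{d_{\rm TV}}
\newcommand{\dH}{d_{\rm Hel}}
\newcommand{\dS}{d_{\rm st}}
\newcommand{\XX}{\mathcal{X}_{n,d}}
\newcommand{\WW}{\widetilde{\mathcal{W}}_{n,d}}
\newcommand{\GG}{\mathcal{G}_{n,d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{From $n^3$ to $n^2$: the lowest Gaussian threshold\\ for Wishart matrices of stationary Gaussian fields}
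\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\XX$ be an $n\times d$ window of a centered stationary Gaussian field on $\Z^2$, whose columns have an invertible covariance matrix. For covariance functions $r(i)s(k)$ satisfying certain summability conditions, Nourdin and Pu showed that $\XX\XX^T$ is approximately Gaussian at the rate $\sqrt{n^3/d}$ known for independent entries. We determine how much other stationary covariances can improve on this. Among covariance functions that are sums of at most $L$ products, and which may depend on $n$ and $d$, the smallest Hellinger distance between $\XX\XX^T$ and the Gaussian matrix with the same mean and covariance is
$$\min\Big\{1,\sqrt{n^3/(d\min\{L,n\})}\Big\}$$
up to universal constants. In particular, a suitable correlation makes the whole Wishart matrix Gaussian in total variation as soon as $d\gg n^2$, whereas the total variation distance tends to $1$ for every such field when $d\ll n^2$. For any given sequence $d_n\gg n^2$, a single field achieves the convergence along a subsequence.
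\end{abstract}

\section{Introduction and main results}

Let $\rho:\Z^2\to\R$ be a covariance function with $\rho(0,0)=1$, and let $\{X_{ik}\}$ be a centered Gaussian field such that
\begin{align}\label{cov}
\E[X_{ik}X_{j\ell}]=\rho(i-j,k-\ell).
\end{align}
The \emph{rank} of $\rho$ is the least $L\le\infty$ for which $\rho(i,k)=\sum_{t=1}^Lr_t(i)s_t(k)$ with some functions $r_t,s_t:\Z\to\R$. Rank one is the model of overall correlation studied by Nourdin and Pu \cite{NPu}. Put $\XX=(X_{ik})_{1\le i\le n,\,1\le k\le d}$ and
\begin{align}\label{wishart}
\WW=\frac1{\sqrt d}\left(\XX\XX^T-\E[\XX\XX^T]\right).
\end{align}
We write $C$ for the covariance operator of $\WW$, acting on symmetric matrices with the Hilbert--Schmidt inner product. As in \cite{NPu}, we compare $\WW$ with the centered Gaussian symmetric matrix $\GG$ of covariance $C$. In order that no row be a deterministic linear combination of the others, we require that
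\begin{align}\label{nondeg}
\text{the matrix }(\rho(i-j,0))_{1\le i,j\le n}\text{ is invertible.}
\end{align}

The main theorem of \cite{NPu} gives a Wasserstein distance $O(\sqrt{n^3/d})$ between $\WW$ and $\GG$ when $\rho(i,k)=r(i)s(k)$, $\|r\|_{\ell^1(\Z)}<\sqrt6/2$ and $s\in\ell^{4/3}(\Z)$. Thus a mild correlation of both rows and columns does not slow down the central limit theorem. We ask whether correlation can speed it up, and by how much.

Since we compare different covariances, we use distances that are unaffected by invertible linear maps. Besides the total variation distance $\dTV$, these are the Hellinger distance, given in terms of densities by $\dH^2=\int(\sqrt f-\sqrt g)^2$, and the \emph{standardized Wasserstein distance}
$$
\dS(\WW,\GG)=\inf\left(\E\big\|C^{-1/2}(\WW-\GG)\big\|_{\rm HS}^2\right)^{1/2}.
$$
The infimum is over all couplings, and $C^{-1/2}$ is taken on the range of $C$, which contains both matrices almost surely. Recall that $\frac12\dH^2\le\dTV\le\dH$.

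\begin{theorem}\label{main}
There are universal constants $c_1,c_2>0$ with the following property. Let $n,d\ge1$ and $L\in\{1,2,\ldots,\infty\}$, and set
$$
\delta=\sqrt{\frac{n^3}{(L\wedge n)\,d}},\qquad \bar\delta=\delta\wedge1.
$$
\begin{itemize}
\item[\rm(i)] For every $\rho$ of rank at most $L$ that satisfies \eqref{nondeg},
\begin{align}
\dH(\WW,\GG)\wedge\dS(\WW,\GG)&\ge c_1\bar\delta,\label{low1}\\
\dTV(\WW,\GG)&\ge\max\left\{\frac{c_1\bar\delta}{\log^3(\e/\bar\delta)}\,,\ 1-c_2\delta^{-2/13}\right\}.\label{low2}
\end{align}
\item[\rm(ii)] If $\delta\le1/64$, there is a covariance function $\rho$ of rank at most $L$, depending on $n,d,L$, for which $\XX$ and $\WW$ both have invertible covariance and
\begin{align}\label{up}
\dH(\WW,\GG)\vee\dS(\WW,\GG)\le c_2\,\delta.
\end{align}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem}
\begin{itemize}
\item[(1)] Take the infimum of $\dTV(\WW,\GG)$ over all $\rho$ of rank at most $L$ satisfying \eqref{nondeg}. It tends to $0$ if and only if $d\gg n^3/(L\wedge n)$, and it tends to $1$ if $d\ll n^3/(L\wedge n)$. So no choice of $r$ and $s$ satisfying \eqref{nondeg} improves the condition $d\gg n^3$ of \cite{NPu}, while the lowest threshold for a general stationary covariance is exactly $n^2$. The rate is sharp for $\dH$ and $\dS$. For $\dTV$, our two bounds on the rate differ by the factor $\log^3(\e/\bar\delta)$.

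\item[(2)] The field in (ii) is a sum of at most $L$ independent fields with covariances of the form $r(i)s(k)$. No entry of $\WW$ is discarded, and its law has a density in dimension $n(n+1)/2$.

\item[(3)] The contraction estimates used in \cite{NZ,NPu} cannot give (ii). Indeed, write the coordinates of $C^{-1/2}\WW$ as double integrals $I_2(f_\alpha)$, and view the kernels as symmetric matrices of size $nd$, so that $\tr f_\alpha^2=1/2$. Whenever $C$ is invertible,
$$
\sum_{\alpha,\beta}\|f_\alpha\otimes_1f_\beta\|^2=\Big\|\sum_\alpha f_\alpha^2\Big\|_{\rm HS}^2\ge\frac1{nd}\Big(\frac{n(n+1)}4\Big)^2\ge\frac{n^3}{16d}.
$$
\end{itemize}
\end{remark}

The gain does not rest on changing the field with the dimension, at least along a subsequence.

\begin{theorem}\label{single}
Let $(d_n)$ be positive integers with $d_n/n^2\to\infty$. There is one covariance function $\rho$ on $\Z^2$ such that $\XX$ has invertible covariance for all $n,d$, and
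$$
\liminf_{n\to\infty}\dTV\big(\widetilde{\mathcal W}_{n,d_n},\mathcal G_{n,d_n}\big)=0.
$$
\end{theorem}

Our examples have long-range correlations and a badly conditioned $C$. In contrast, the hypothesis on $r$ in \cite{NPu} serves to bound the condition number of $C$. The next result shows that both features are needed to go below $n^3$.

\begin{proposition}\label{necessary}
We have $\dTV(\WW,\GG)\to1$ along any sequence of models of either of the following types.
\begin{itemize}
\item[\rm(a)] The covariance is given by \eqref{cov}, and $\|\rho\|_{\ell^2(\Z^2)}^6\,d/n^3\to0$.
\item[\rm(b)] $\XX$ is an arbitrary centered Gaussian matrix, $C$ is invertible, and $\kappa^3d/n^3\to0$, where $\kappa=\|C\|_\op\|C^{-1}\|_\op$.
\end{itemize}
\end{proposition}

For independent standard Gaussian entries, the threshold $n^3$ was found in \cite{JL,BDER}; see \cite{RR} for the critical window and \cite{Meyer} for a non-asymptotic bound. Extensions to non-Gaussian or dependent entries appear in \cite{BG,EM,NZ,Mik,FK}, and the sharp thresholds for tensors with independent Gaussian entries are in \cite{DK}. As far as we know, none of the published results for the full matrix goes below $n^3$. The closest work is that of Brennan, Bresler and Huang \cite{BBH}, who keep the entries of $\XX$ independent and reveal only a part of the Wishart matrix. They show in particular that an off-diagonal $n/2\times n/2$ block becomes Gaussian when $d\gg n^2$, a fact they also attribute to Bubeck.

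Our construction uses correlation to split the \emph{entire} matrix, in the Fourier basis, into almost independent blocks, most of which are of this off-diagonal kind. The quadratic weights that do this are borrowed from Strassen's degeneration of the matrix multiplication tensor \cite{Str}. The lower bound uses a form of the triangle statistic of \cite{BDER}. To make it work for every $\rho$, we compute it in a basis chosen by operator scaling in the sense of Gurvits \cite{Gur}. Stationarity enters only through one consequence: the covariance of $\XX$ has a positive partial transpose, a condition known from quantum information \cite{Per}. We do not know whether a non-stationary Gaussian matrix without this property can have a threshold below $n^2$.

\section{Preliminaries}

From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean or Hilbert--Schmidt norm and inner product. The constants implied by $\lesssim$ and $O(\cdot)$ are universal.

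The \emph{Gaussian counterpart} of a random vector $F$ is the Gaussian vector $Z$ with the same mean and covariance. We define $\dS(F,Z)$ as above and set
$$
\Delta(F)^2=\dH(F,Z)^2+\dS(F,Z)^2.
$$
This quantity is invariant under invertible affine maps, and $\Delta((F,F'))^2\le\Delta(F)^2+\Delta(F')^2$ for independent $F,F'$. If $Z$ is standard Gaussian, the relative entropy of any $F$ with respect to $Z$ dominates $\dH(F,Z)^2$. By Talagrand's inequality \cite{Tal}, it also dominates half the squared quadratic Wasserstein distance. It is in turn at most the $\chi^2$-divergence.

Let $V\ne0$ be a polynomial of degree at most $6$ in a Gaussian vector. Hypercontractivity \cite[Theorem 5.10]{Jan} and the Carbery--Wright inequality \cite[Theorem 8]{CW} state that, for $q\ge2$ and $u>0$,
\begin{align}\label{poly}
\|V\|_{L^q}\le(q-1)^3\|V\|_{L^2},\qquad \P(|V|\le u)\lesssim\big(u/\|V\|_{L^2}\big)^{1/6}.
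\end{align}
They allow us to use a cubic test without estimating its variance under the Wishart law.

\begin{lemma}\label{test}
Let $F$ be a centered random vector whose coordinates are polynomials of degree at most $2$ in a Gaussian vector, and let $Z$ be its Gaussian counterpart. Let $T$ be a cubic polynomial such that $T(Z)$ lies in the third Wiener chaos, $\E[T(Z)^2]\le1$ and $\E[T(F)]\ge\delta>0$. Then \eqref{low1} and \eqref{low2} hold for the pair $(F,Z)$, with this $\delta$ and with universal constants.
\end{lemma}

\begin{proof}
Restricting to the range of the covariance and changing coordinates, we may suppose that $Z$ is standard. Put $\sigma=\|T(F)\|_{L^2}\ge\delta$ and $V=\sum_{j=0}^3\|\nabla^jT(Z)\|$. Since $T(Z)$ is in the third chaos, $\|V\|_{L^2}\le1+\sqrt3+2\sqrt6\le8$.

Take any coupling of $F$ and $Z$. Taylor's formula gives $|T(F)|\le V$ on the event $\{\|F-Z\|\le1\}$. By \eqref{poly} with $u=\sigma^{1/13}$,
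\begin{align}\label{far}
\P(\|F-Z\|\le1)\le\P(|T(F)|\le u)+\P(V>u)\lesssim\sigma^{-2/13}.
\end{align}
Applied to a maximal coupling, this yields $1-\dTV(F,Z)\lesssim\delta^{-2/13}$. It also shows that all three distances are at least $1/2$ when $\sigma$ exceeds a universal constant $\sigma_0$. So assume $\sigma\le\sigma_0$.

Let $f,g$ be densities of $F,Z$ with respect to a common measure. Then
$$
\delta\le\int T\,(\sqrt f+\sqrt g)(\sqrt f-\sqrt g)\le\sqrt{2\sigma_0^2+2}\;\dH(F,Z).
$$
Next, $|T(F)-T(Z)|\le\|F-Z\|\,(|T(F)|+V)$. This follows from Taylor's formula if $\|F-Z\|\le1$ and is trivial otherwise. Hence $\delta\le(\sigma_0+8)\,\dS(F,Z)$.

Finally, let $q=1+\log(\e/\bar\delta)$. A maximal coupling, H\"older's inequality and \eqref{poly} give
$$
\dTV(F,Z)^{1-1/q}\ge z:=\frac{\bar\delta}{(\sigma_0+1)(q-1)^3}.
$$
Since $z^{1/(q-1)}$ is bounded below by a positive universal constant, $\dTV(F,Z)\gtrsim z$.
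\end{proof}

We also need a classical continuity property.

\begin{lemma}\label{cont}
Let $\xi$ be standard Gaussian in $\R^N$. Let $f_\eps:\R^N\to\R^m$ be polynomial maps of degree at most $2$ whose coefficients converge to those of $f_0$, and assume that the differential of $f_0$ is onto almost everywhere. Then each of the distances $\dTV$, $\dH$, $\dS$ between $f_\eps(\xi)$ and its Gaussian counterpart converges to the corresponding distance for $f_0(\xi)$.
\end{lemma}

\begin{proof}
The vector $f_0(\xi)$ has a density, hence an invertible covariance, and $f_\eps(\xi)\to f_0(\xi)$ in $L^2$. It is therefore enough to prove that $f_\eps(\xi)\to f_0(\xi)$ in total variation.

Fix a point where the differential of $f_0$ is onto. Append $N-m$ coordinate functions to $f_\eps$ to obtain maps $g_\eps:\R^N\to\R^N$ with $\nabla g_0$ invertible at that point. On a small ball around it, $g_\eps$ is a diffeomorphism for all small $\eps$. If $\varphi\ge0$ is continuous with compact support in this ball, the image of $\varphi\,dx$ under $g_\eps$ has density $(\varphi/|\det\nabla g_\eps|)\circ g_\eps^{-1}$. These densities converge pointwise, hence in $L^1$ by Scheff\'e's lemma. So the images under $f_\eps$ converge in total variation. To conclude, approximate the Gaussian density in $L^1$ by finite sums of such functions $\varphi$.
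\end{proof}

\section{Proof of Theorem \ref{main}}

\subsection{The lower bound}

In this subsection $X$ is any centered Gaussian $n\times d$ matrix, $W=XX^T-\E[XX^T]$, and $G$ is the Gaussian counterpart of $W$. We write the covariance of $X$ as a block matrix $\Sigma=(\Sigma_{ij})_{i,j\le n}$, where $\Sigma_{ij}=(\E[X_{ik}X_{j\ell}])_{k,\ell\le d}$. Its \emph{partial transpose} is the symmetric matrix $\Sigma^\Gamma$ with blocks
$$
\Sigma^\Gamma_{ij}=\Sigma_{ji}=\Sigma_{ij}^T.
$$
For an $n\times n$ matrix $A$, let
$$
\Psi(A)=\E[X^TAX]=\sum_{i,j}A_{ij}\Sigma_{ij},\qquad K(A)=\Psi^*\Psi(A),\qquad H(A)=\E[WAW],
$$
and put $Q=\Psi(I)$. The operator $K$ is positive semidefinite and $\tr K=\|\Sigma\|^2$. Our test is
$$
T(A)=\tr A^3-3\tr\big(A\,\E[W^2]\big).
$$
Note that $T(G)$ is the sum of the Wick products ${:}G_{ij}G_{jk}G_{ki}{:}$, so it lies in the third chaos.

\begin{lemma}\label{moments}
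We have
\begin{align}
\E[T(W)]&\ge\frac{\|Q\|^3}{4\sqrt d}+\tr\big((\Sigma^\Gamma)^3\big),\label{mean}\\
\E[T(G)^2]&\le6\|H\|_\op\|H\|^2,\qquad \|H\|\le2\|K\|.\label{variance}
\end{align}
\end{lemma}

\begin{proof}
For symmetric matrices $A_1,A_2,A_3$, the third moment formula for Gaussian quadratic forms reads
$$
\E\prod_{p=1}^3\langle A_p,W\rangle=8\tr\big((A_1\otimes I)\Sigma(A_2\otimes I)\Sigma(A_3\otimes I)\Sigma\big).
$$
Applied to $W_{ij}W_{jk}W_{ki}$, it produces eight terms, one for each way of ordering the three pairs of indices. We sum over $i,j,k$ and group the terms by cyclic symmetry. With $\widehat Q=I\otimes Q$, this gives
\begin{align*}
\E[T(W)]=\E\tr W^3&=\sum_{i,j,k}\tr\big(\Sigma_{jj}\Sigma_{kk}\Sigma_{ii}+3\Sigma_{ij}\Sigma_{kk}\Sigma_{ij}+3\Sigma_{ik}\Sigma_{jk}\Sigma_{ij}+\Sigma_{ik}\Sigma_{ji}\Sigma_{kj}\big)\\
&=\tr Q^3+3\tr\big(\widehat Q\Sigma\Sigma^\Gamma\big)+3\tr\big(\Sigma^\Gamma\Sigma\Sigma^\Gamma\big)+\tr\big((\Sigma^\Gamma)^3\big).
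\end{align*}
Since $\tr(\widehat Q\Sigma\widehat Q)=\tr Q^3$, we can complete the square. With $B=\frac12\widehat Q+\Sigma^\Gamma$,
$$
\E[T(W)]=\tfrac14\tr Q^3+3\tr(B\Sigma B)+\tr\big((\Sigma^\Gamma)^3\big).
$$
The middle term is nonnegative. As $Q$ is a positive semidefinite $d\times d$ matrix, $\tr Q^3\ge\|Q\|^3/\sqrt d$, and \eqref{mean} follows.

The entry of $H$ in position $((i,a),(j,b))$ is
\begin{align}\label{covW}
\E[W_{ij}W_{ab}]=\langle\Sigma_{ia},\Sigma_{jb}\rangle+\langle\Sigma_{ib},\Sigma_{ja}\rangle.
\end{align}
The first term is the same entry of $K$, and the second runs through the entries of $K$ in another order. Hence $\|H\|\le2\|K\|$. Finally, $\E[T(G)^2]$ is a sum over the six matchings between the edges of two triangles. Each matching is induced by a bijection of the vertices. Since $G$ is symmetric,
$$
\E[T(G)^2]=6\sum_{i,j,k,a,b,c}\E[G_{ij}G_{ab}]\,\E[G_{jk}G_{bc}]\,\E[G_{ki}G_{ca}]=6\tr H^3,
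$$
which proves \eqref{variance}.
\end{proof}

\begin{lemma}\label{scaling}
If $\E[XX^T]$ is invertible, there is an invertible matrix $M$ such that the operator $K$ associated with $MX$ satisfies $K(I)=I$.
\end{lemma}

\begin{proof}
The quantity $\tr\Psi(M^TM)=\tr(M\,\E[XX^T]M^T)$ tends to infinity with $\|M\|$. Hence $\|\Psi(M^TM)\|$ attains its minimum on $\{\det M=1\}$. Replace $X$ by $MX$ for a minimizer $M$. For each symmetric $A$ of trace zero, the function $t\mapsto\|\Psi(\e^{tA})\|^2$ is now minimal at $t=0$, so that $\langle K(I),A\rangle=0$. The symmetric matrix $K(I)$ therefore equals $\lambda I$, where $\lambda n=\|Q\|^2>0$. Multiplying $M$ by a scalar, we get $\lambda=1$.
\end{proof}

\begin{lemma}\label{ppt}
Assume that $K(I)=I$, that $\Sigma^\Gamma$ is positive semidefinite, and that the blocks $\Sigma_{ij}$ span a space of dimension at most $L$. Then
$$
\E[T(W)]\ge\frac14\sqrt{\frac{n^3}d}\qquad\text{and}\qquad\E[T(G)^2]\le48\,(L\wedge n).
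$$
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{mean}, because $\|Q\|^2=\langle K(I),I\rangle=n$.

For $u,v\in\R^n$, write $\Sigma_{uv}=\Psi(uv^T)$. The positivity of $\Sigma$ and of $\Sigma^\Gamma$ implies, respectively, that of
$$
\begin{pmatrix}\Sigma_{uu}&\Sigma_{uv}\\ \Sigma_{vu}&\Sigma_{vv}\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}\Sigma_{vv}&-\Sigma_{uv}\\ -\Sigma_{vu}&\Sigma_{uu}\end{pmatrix}.
$$
The inner product of these two matrices is thus nonnegative. This gives the known trace inequality (see \cite{Lin})
\begin{align}\label{block}
\|\Sigma_{uv}\|^2\le\langle\Sigma_{uu},\Sigma_{vv}\rangle.
\end{align}
Summing over the canonical basis $(e_j)$, we obtain $\tr K=\|\Sigma\|^2\le\|Q\|^2=n$. Moreover, for a unit vector $u$, \eqref{covW} and \eqref{block} give
$$
u^T\E[W^2]u=\sum_j\big(\langle\Sigma_{uu},\Sigma_{jj}\rangle+\langle\Sigma_{ue_j},\Sigma_{e_ju}\rangle\big)\le2\langle\Sigma_{uu},Q\rangle=2u^TK(I)u=2.
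$$

Both $H$ and $K$ have the form $A\mapsto\E[NAN^T]$, for a random matrix $N$ with the same law as $N^T$. Indeed, take $N=W$ for $H$, and $N=XX'^T$ for $K$, where $X'$ is an independent copy of $X$. Such an operator is self-adjoint, and by the Cauchy--Schwarz inequality
$$
\big|\langle A,\E[NAN^T]\rangle\big|=\big|\E\langle AN,NA\rangle\big|\le\big\|\E[NN^T]\big\|_\op\|A\|^2.
$$
Therefore $\|H\|_\op\le2$ and $\|K\|_\op\le1$. So $K$ has at most $L$ nonzero eigenvalues, they lie in $[0,1]$, and their sum is at most $n$. It follows that $\|K\|^2\le L\wedge n$, and \eqref{variance} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Take $X=\XX$. The entries of $\Sigma^\Gamma$ are
$$
\rho(j-i,k-\ell)=\E[X_{-i,k}X_{-j,\ell}].
$$
Thus $\Sigma^\Gamma$ is a covariance matrix, and so is positive semidefinite. The blocks $\Sigma_{ij}$ span a space of dimension at most $L$, by the definition of the rank. By \eqref{nondeg}, $\E[XX^T]$ is invertible.

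Now replace $X$ by $MX$, with $M$ from Lemma \ref{scaling}. Then $W$ becomes $MWM^T$, so the three distances do not change. The span of the blocks does not change either, and $\Sigma^\Gamma$ becomes $(M\otimes I)\Sigma^\Gamma(M\otimes I)^T$. Hence Lemma \ref{ppt} applies. The polynomial $T/(7\sqrt{L\wedge n})$ then satisfies the hypotheses of Lemma \ref{test} with $\delta/28$ in place of $\delta$, which gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{necessary}]
Here we do not rescale $X$. Since $\|H\|_\op\le\|H\|\le2\tr K=2\|\Sigma\|^2$, \eqref{variance} gives $\E[T(G)^2]\le48\|\Sigma\|^6$. Also $|\tr((\Sigma^\Gamma)^3)|\le\|\Sigma^\Gamma\|^3=\|\Sigma\|^3$. By \eqref{mean} and Lemma \ref{test}, it suffices to show that
\begin{align}\label{ratio}
\frac1d\left(\frac{\|Q\|^2}{\|\Sigma\|^2}\right)^3\to\infty.
\end{align}
In case (a), this follows from $\|Q\|^2\ge n^2d$ and $\|\Sigma\|^2\le nd\|\rho\|^2_{\ell^2(\Z^2)}$.

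In case (b), \eqref{covW} gives $\E\|W\|^2\le\|Q\|^2+\|\Sigma\|^2$. The largest of the $n(n+1)/2$ eigenvalues of the covariance of $W$ is at most $\kappa$ times their average. Hence
$$
2\|\Sigma\|^2=\Var(\tr W)\le\frac{2\kappa}{n+1}\big(\|Q\|^2+\|\Sigma\|^2\big).
$$
So $\|Q\|^2/\|\Sigma\|^2\ge n/\kappa-1$, and \eqref{ratio} holds again.
\end{proof}

\subsection{The construction}

We first estimate the two kinds of blocks that will appear. The first bound below is the classical rate. The second is not optimal in $b$, but it suffices; its proof is a simple case of the second moment argument of \cite{BBH}.

\begin{lemma}\label{blocks}
Let $Y,Y'$ be independent matrices with independent standard Gaussian entries, each with at most $b$ rows and with $\ell\ge4b$ columns. Then
$$
\Delta(YY^T)^2\lesssim b^3/\ell\qquad\text{and}\qquad\Delta(YY'^T)^2\lesssim b^6/\ell^2.
$$
\end{lemma}

\begin{proof}
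For the first bound we may suppose that $Y$ has exactly $b$ rows. Put $x_j=(\ell-j)/2$ for $0\le j<b$, and $y=(\ell-b-1)/2$. The entries of $YY^T$ on and above the diagonal have, on the positive definite cone, the density
$$
\frac{(\det w)^y\,\e^{-\tr w/2}}{2^{b\ell/2}\,\pi^{b(b-1)/4}\prod_j\Gamma(x_j)}.
$$
Also $\E\log\det(YY^T)=b\log2+\sum_j\psi(x_j)$, where $\psi=\Gamma'/\Gamma$. So the differential entropy of these entries is
$$
h=\frac{b(b+1)}2\log2+\frac{b(b-1)}4\log\pi+\sum_{j=0}^{b-1}\Big(\log\Gamma(x_j)-y\psi(x_j)+\frac\ell2\Big).
$$
By Stirling's formula and $\psi(x)=\log x-\frac1{2x}+O(x^{-2})$, the $j$th summand equals
$$
\frac{b-j}2\log\frac\ell2+\frac{j+1}2+\frac12\log(2\pi)+O(b^2/\ell).
$$
Thus $h=\frac{b(b+1)}4\log(2\pi\e\ell)+\frac b2\log2+O(b^3/\ell)$. The first two terms form the entropy of the Gaussian counterpart. The relative entropy is therefore $O(b^3/\ell)$, which proves the first bound.

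For the second bound, let $b'$ be the number of rows of $Y'$ and put $D=\ell^{-1}YY^T-I$. The matrix $\ell^{-1/2}YY'^T$ has the law of $F=(I+D)^{1/2}Z$, where $Z$ is standard Gaussian and independent of $D$. Its Gaussian counterpart is $Z$. We have $\E D=0$ and $\E\|D\|^4\lesssim b^4/\ell^2$.

Let $\mathcal B$ be the event $\{\|D\|^2>1/(2b)\}$, and set $\bar D=D\mathbf 1_{\mathcal B^c}$ and $\bar F=(I+\bar D)^{1/2}Z$. Since $|\sqrt{1+x}-1|\le|x|$ for $x\ge-1$,
\begin{align}\label{trunc}
\dH(F,\bar F)^2+\E\|F-\bar F\|^2\le2\P(\mathcal B)+b\,\E[\|D\|^2\mathbf 1_{\mathcal B}]\le10b^2\,\E\|D\|^4\lesssim b^6/\ell^2.
\end{align}
Let $\bar D'$ be an independent copy of $\bar D$. Both have operator norm less than $1$, and a Gaussian integration gives
$$
1+\chi^2(\bar F\,|\,Z)=\E\det(I-\bar D\bar D')^{-b'/2}.
$$
Since $x:=\|\bar D\|\|\bar D'\|\le1/(2b)$, the expression under the expectation is $1+\frac{b'}2\langle\bar D,\bar D'\rangle+O(b^2x^2)$. Moreover $\|\E\bar D\|=\|\E[D\mathbf 1_{\mathcal B}]\|\le\sqrt{2b}\,\E\|D\|^2$. Hence
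$$
\chi^2(\bar F\,|\,Z)\lesssim b\|\E\bar D\|^2+b^2(\E\|D\|^2)^2\lesssim b^6/\ell^2.
$$
We conclude by \eqref{trunc} and the triangle inequality.
\end{proof}

\begin{lemma}\label{degeneration}
Partition $\{1,\ldots,n\}$ into nonempty sets $I_1,\ldots,I_m$ of size at most $b$. Let $\Pi_2,\ldots,\Pi_{2m}$ be orthogonal projections of $\R^d$ that sum to $I$, each of rank at least $\ell$, where $\ell\ge4mb^3$. For $\eps>0$, let $Y_\eps$ be the $n\times d$ matrix with independent centered Gaussian rows, those indexed by $I_a$ having covariance
\begin{align}\label{Sa}
S_a=\sum_{t=2}^{2m}\eps^{2(t-2a)^2}\Pi_t.
\end{align}
Then $\Delta(Y_\eps Y_\eps^T)^2\lesssim mb^3/\ell$ for all sufficiently small $\eps$.
\end{lemma}

\begin{proof}
An orthogonal change of basis in $\R^d$ does not affect $Y_\eps Y_\eps^T$. We may thus suppose that $Y_\eps$ consists of the blocks $\eps^{(t-2a)^2}Z_{a,t}$, where the $Z_{a,t}$ are independent standard Gaussian matrices of size $|I_a|\times\operatorname{rank}\Pi_t$. Observe that
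$$
(t-2a)^2+(t-2a')^2=2(a-a')^2+2(t-a-a')^2.
$$
Divide the $(a,a')$ block of $Y_\eps Y_\eps^T$ by $\eps^{2(a-a')^2}$. This is an invertible linear map on symmetric matrices, so it preserves $\Delta$. The block becomes
$$
\sum_{t=2}^{2m}\eps^{2(t-a-a')^2}Z_{a,t}Z_{a',t}^T\ \xrightarrow[\eps\to0]{}\ Z_{a,a+a'}Z_{a',a+a'}^T.
$$
The matrix $Z_{a,t}$ occurs in the limit only for the pair $\{a,t-a\}$. Hence the limiting blocks with $a\le a'$ depend on disjoint sets of variables, and are independent. The differential of the limiting map is onto whenever every $Z_{a,t}$ has full row rank. Lemmas \ref{cont} and \ref{blocks} now give
$$
\lim_{\eps\to0}\Delta(Y_\eps Y_\eps^T)^2\lesssim m\,\frac{b^3}\ell+m^2\,\frac{b^6}{\ell^2}\lesssim\frac{mb^3}\ell.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
For any $N\ge1$, the space $\R^N$ is the orthogonal sum of the real Fourier spaces $V_\omega$, $0\le\omega\le\lfloor N/2\rfloor$, each of dimension $1$ or $2$. The projection onto $V_\omega$ has entries
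$$
N^{-1}\dim V_\omega\,\cos(2\pi\omega(i-j)/N).
$$
So the projection onto any sum of these spaces has entries $p(i-j)$, for a covariance function $p$ on $\Z$.

Set $m=\lceil(L\wedge n)/2\rceil$, $b=4n/m$ and $\ell=d/(8m)$. Then $2m-1\le L$ and
$$
\frac{mb^3}\ell=\frac{512n^3}{md}\le1024\,\delta^2\le\frac14.
$$
In particular $d\ge8m$.

The number of Fourier spaces of $\R^n$ lies between $m$ and $n$. Divide them as evenly as possible into $m$ groups. This gives nonzero projections $P_1,\ldots,P_m$ of rank at most $2\lceil n/m\rceil\le b$. Likewise, divide the Fourier spaces of $\R^d$ into $2m-1$ groups. This gives projections $\Pi_2,\ldots,\Pi_{2m}$ of rank at least $\lfloor d/(4m)\rfloor\ge\ell$.

Choose a partition with $|I_a|=\operatorname{rank}P_a$, and an orthogonal matrix $U$ whose columns indexed by $I_a$ span the range of $P_a$. Let $Y_\eps$ be given by Lemma \ref{degeneration}, with $\eps$ small. The matrix $X=UY_\eps$ has the invertible covariance
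$$
\sum_{a=1}^mP_a\otimes S_a=\sum_{t=2}^{2m}\Big(\sum_{a=1}^m\eps^{2(t-2a)^2}P_a\Big)\otimes\Pi_t.
$$
This is of the form \eqref{cov}, with $\rho$ a sum of $2m-1$ products of covariance functions. Multiplying $X$ by a constant, we get $\rho(0,0)=1$. Since $d\ge n$, the matrix $XX^T$ has a density, so $C$ is invertible. Finally, $\Delta(XX^T)=\Delta(Y_\eps Y_\eps^T)\lesssim\delta$, which is \eqref{up}.
\end{proof}

\section{A single stationary field}

For a Gaussian matrix $Y$, let $\tau(Y)$ be the total variation distance between $YY^T$ and its Gaussian counterpart. If $Y$ has independent centered rows with covariances $S_1,\ldots,S_N$, we also set
$$
\beta(Y)=\Big\|\sum_{a=1}^N\frac{S_a}{\tr S_a}\Big\|.
$$
The matrix inside the norm has trace $N$, so $\beta(Y)\ge N/\sqrt d$. We will build the field in stages. The following lemma shows that the rows fixed at earlier stages do not disturb a later one.

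\begin{lemma}\label{row}
Let $Y$ be an $N\times d$ matrix, $1\le N<d$, with independent centered Gaussian rows of invertible covariance. Let $y\sim\N(0,S)$ be independent of $Y$, where the eigenvalues of $S$ lie in $[1/\gamma,\gamma]$. Let $Y^+$ be obtained by appending the row $y^T$ to $Y$. Then, with a constant $c_\gamma$ depending only on $\gamma$,
$$
\tau(Y^+)\le\tau(Y)+c_\gamma\,\beta(Y)\qquad\text{and}\qquad\beta(Y^+)\le\beta(Y)+\gamma^2/\sqrt d.
$$
\end{lemma}

\begin{proof}
The second bound is the triangle inequality. For the first, note that the entries of $Y^+(Y^+)^T$ on and above the diagonal are uncorrelated, because the rows are independent and symmetric in law. It thus suffices to replace $\|y\|^2$, and then $Yy$, in the triple $(YY^T,Yy,\|y\|^2)$ by independent Gaussian counterparts, at a cost $c_\gamma\beta(Y)$ in total variation. The value of $c_\gamma$ may change from line to line.

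Write $y=S^{1/2}g$ with $g$ standard. Let $\Pi$ be the projection onto the row space of $YS^{1/2}$, and put $g_1=\Pi g$. Then $Yy$ is a function of $(Y,g_1)$. Given this pair, $V=\|y\|^2$ has mean $\mu=\tr S+g_1^TSg_1-\tr(\Pi S)$. Integration by parts in the variable $(I-\Pi)g$ gives, for Lipschitz $f$,
$$
\E[(V-\mu)f(V)\mid Y,g_1]=\E[\Theta f'(V)\mid Y,g_1],\qquad\Theta=2\langle(I-\Pi)Sg,\,S(g+g_1)\rangle.
$$
Let $v=2\tr S^2\ge2d/\gamma^2$. By Stein's bound in total variation \cite[Section 3.3]{NP}, the conditional law of $V$ is within $2v^{-1}\E[\,|\Theta-v|\mid Y,g_1]$ of $\N(\mu,v)$. The latter is within $|\mu-\tr S|/\sqrt v$ of $\N(\tr S,v)$. Now
$$
\Theta-v=2(\|Sg\|^2-\tr S^2)-2\|\Pi Sg\|^2+2\langle(I-\Pi)Sg,Sg_1\rangle,
$$
and $\Pi$ has rank $N$. So $\E|\Theta-v|\le c_\gamma\sqrt{Nd}$, and also $\E|\mu-\tr S|\le c_\gamma\sqrt N$. The first replacement therefore costs at most $c_\gamma\sqrt{N/d}\le c_\gamma\beta(Y)$.

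Given $Y$, the vector $Yy$ has law $\N(0,YSY^T)$. Its unconditional covariance is the diagonal matrix $\Lambda$ with entries $\tr(S_aS)\ge\gamma^{-1}\tr S_a$. For $D=\Lambda^{-1/2}YSY^T\Lambda^{-1/2}-I$, we have
$$
\E\|D\|^2\le2\sum_{a,a'}\frac{\tr(S_aSS_{a'}S)}{\tr(S_aS)\tr(S_{a'}S)}\le2\gamma^2\sum_{a,a'}\frac{\tr(S_aSS_{a'}S)}{\tr S_a\,\tr S_{a'}}\le2\gamma^4\beta(Y)^2.
$$
Finally, $\dTV(\N(0,I+D),\N(0,I))\lesssim\|D\|$, by Pinsker's inequality if $\|D\|\le1/2$ and trivially otherwise. This bounds the cost of the second replacement.
\end{proof}

\begin{proof}[Proof of Theorem \ref{single}]
Call a covariance function on $\Z$ \emph{regular} if it has a spectral density bounded away from $0$ and $\infty$. Its Toeplitz matrices of all sizes then have their eigenvalues in one interval $[1/\gamma,\gamma]$. Every positive definite symmetric Toeplitz matrix comes from a regular covariance function, namely that of the autoregressive process fitted by the Yule--Walker equations \cite[Section 8.1]{BD}.

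\emph{Step 1.} We construct regular functions $s_1,s_2,\ldots$ and integers $0=m_0<m_1<\cdots$ with the following property. Let $\xi_a,\xi_a'$, $a\ge1$, be independent centered Gaussian sequences, where $\xi_a$ and $\xi'_a$ have covariance $s_a$. Put $n_j=2m_j$, and let $Y^{(j)}$ be the $n_j\times d_{n_j}$ matrix whose rows are the initial segments of $\xi_a,\xi'_a$, $a\le m_j$. Then $d_{n_j}\ge n_j$ and $\tau(Y^{(j)})\le1/j$.

Suppose that $s_a$ has been chosen for $a\le m_{j-1}$. Let $m$ be large, $n=2(m_{j-1}+m)$ and $d=d_n$, so that $m^2/d\to0$ as $m\to\infty$. Apply Lemma \ref{degeneration} with $m$ blocks of two rows, with $\ell=d/(8m)$, and with Fourier projections $\Pi_t$ as in the proof of Theorem \ref{main}(ii). As $\eps\to0$, the matrix $S_a$ in \eqref{Sa} tends to $\Pi_{2a}$, so
$$
\beta(Y_\eps)^2\to4\sum_{a=1}^m\frac1{\operatorname{rank}\Pi_{2a}}\le\frac{32m^2}d.
$$
Hence $\tau(Y_\eps)+\beta(Y_\eps)\lesssim m/\sqrt d$ for some $\eps>0$. The $S_a$ are positive definite Toeplitz matrices, and we let $s_{m_{j-1}+a}$ be a regular extension of $S_a$.

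Now append the $2m_{j-1}$ earlier rows one at a time. Their number and their constant $\gamma$ do not depend on $m$. By Lemma \ref{row}, the resulting matrix satisfies $\tau\le c\,m/\sqrt d$ with $c$ independent of $m$. We take $m_j=m_{j-1}+m$ with $m$ large enough. Multiplying rows by constants does not change $\tau$, so we may also assume that $s_a(0)=1$ for all $a$.

\emph{Step 2.} Fix distinct $\theta_1,\theta_2,\ldots\in(0,\pi)$. For positive, square summable $\lambda_a$, define
\begin{align}\label{field}
X_{ik}=\sum_{a\ge1}\lambda_a\big(\cos(i\theta_a)\,\xi_a(k)+\sin(i\theta_a)\,\xi_a'(k)\big).
\end{align}
This field is stationary, with $\rho(i,k)=\sum_a\lambda_a^2\cos(i\theta_a)s_a(k)$.

Truncate the sum at $a=m_j$. The $n_j\times d_{n_j}$ window is then $M_jY^{(j)}$, where $M_j$ is the square matrix with columns $(\lambda_a\cos(i\theta_a))_{i\le n_j}$ and $(\lambda_a\sin(i\theta_a))_{i\le n_j}$. Invertible column operations over $\mathbb C$ turn $M_j$ into a Vandermonde matrix with the distinct nodes $\exp(\pm\sqrt{-1}\,\theta_a)$, so $M_j$ is invertible. The truncated window therefore has invertible covariance and satisfies $\tau\le1/j$.

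The omitted terms change each entry of the covariance by at most $\sum_{a>m_j}\lambda_a^2$. By Lemma \ref{cont}, there is $\eta_j>0$, depending on $\lambda_1,\ldots,\lambda_{m_j}$, such that $\tau(\mathcal X_{n_j,d_{n_j}})\le2/j$ whenever this sum is at most $\eta_j$. Take $\lambda_a=1$ for $a\le m_1$, and then recursively
$$
\lambda_a^2=2^{-a}\min\{\eta_1,\ldots,\eta_j\}\qquad\text{for }m_j<a\le m_{j+1}.
$$
Then $\tau(\mathcal X_{n_j,d_{n_j}})\le2/j$ for every $j$.

Since the $s_a$ are regular, the field truncated at $m_j$ has invertible covariance on every window with at most $n_j$ rows. Adding the independent remainder preserves this. So all windows of \eqref{field} have invertible covariance. It remains to divide the field by $\sqrt{\rho(0,0)}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BBH} M. Brennan, G. Bresler and B. Huang. De Finetti-style results for Wishart matrices: combinatorial structure and phase transitions. arXiv:2103.14011 (2021).

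\bibitem{BD} P. J. Brockwell and R. A. Davis. \emph{Time Series: Theory and Methods}, 2nd ed. Springer, 1991.

\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan and M. Z. R\'acz. Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} \textbf{49} (2016), 503--532.

\bibitem{BG} S. Bubeck and S. Ganguly. Entropic CLT and phase transition in high-dimensional Wishart matrices. \emph{Int. Math. Res. Not.} (2018), 588--606.

\bibitem{CW} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} \textbf{8} (2001), 233--248.

\bibitem{DK} D. De and D. Kunisky. Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803 (2026).

\bibitem{EM} R. Eldan and D. Mikulincer. Information and dimensionality of anisotropic random geometric graphs. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2256, Springer, 2020.

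\bibitem{FK} X. Fang and Y. Koike. New error bounds in multivariate normal approximations via exchangeable pairs with applications to Wishart matrices and fourth moment theorems. arXiv:2004.02101 (2020).

\bibitem{Gur} L. Gurvits. Classical complexity and quantum entanglement. \emph{J. Comput. System Sci.} \textbf{69} (2004), 448--484.

\bibitem{Jan} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{JL} T. Jiang and D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. \emph{J. Theoret. Probab.} \textbf{28} (2015), 804--847.

\bibitem{Lin} M. Lin. Inequalities related to $2\times2$ block PPT matrices. \emph{Oper. Matrices} \textbf{9} (2015), 917--924.

\bibitem{Meyer} R. A. Meyer. A non-asymptotic bound on the TV distance between a Wishart matrix and an appropriately scaled GOE matrix. arXiv:2606.16018 (2026).

\bibitem{Mik} D. Mikulincer. A CLT in Stein's distance for generalized Wishart matrices and higher order tensors. arXiv:2002.10846 (2020).

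\bibitem{NP} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

\bibitem{NPu} I. Nourdin and F. Pu. Gaussian fluctuation for Gaussian Wishart matrices of overall correlation. arXiv preprint (March 2021).

\bibitem{NZ} I. Nourdin and G. Zheng. Asymptotic behavior of large Gaussian correlated Wishart matrices. arXiv:1804.06220 (2018).

\bibitem{Per} A. Peres. Separability criterion for density matrices. \emph{Phys. Rev. Lett.} \textbf{77} (1996), 1413--1415.

\bibitem{RR} M. Z. R\'acz and J. Richey. A smooth transition from Wishart to GOE. \emph{J. Theoret. Probab.} \textbf{32} (2019), 898--906.

\bibitem{Str} V. Strassen. Relative bilinear complexity and matrix multiplication. \emph{J. Reine Angew. Math.} \textbf{375/376} (1987), 406--443.

\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} \textbf{6} (1996), 587--600.

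\end{thebibliography}

\end{document}
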